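# How Much of the Vote Must Be Kept? The Cost of Aggregating $K$ Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When every training instance carries $K$ noisy labels, one can keep them all or aggregate them into one. This paper treats these choices as the two ends of a range, and asks how many more examples are needed when the labels are replaced by the best possible summary with $D$ values. We determine the worst-case factor for agnostic learning with $M$ classes under known class-conditional noise, for all $K$ and all $D\ge M$, up to constants depending only on $M$. If the annotators share a transition matrix, the factor is $\max\{1,K^{M/2-1}/D\}$. A single aggregated label thus costs a constant for two classes, $\sqrt K$ for three, and $K$ for four. If the annotators have different matrices, the factor is $\max\{1,K/D\}$ for two classes and $\max\{1,M^K/D\}$ for three or more. For a shared matrix, growth with $K$ requires rare confusions: if all nonzero entries are at least $\tau$, one label costs $O(\log(2/\tau))$ for every $K$.

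## 1 Introduction

Crowdsourced datasets usually contain several labels for each instance, and these are often merged before training. Wei et al. [1] asked whether they should be. They compared risk upper bounds for training on the separate labels and on an aggregated label. Their bounds favor separation when the noise is high or the annotators are few, and favor aggregation when the annotators are many.

That comparison takes the aggregation rule and the loss as given. It leaves open whether aggregation discards something that no choice of rule and learner could preserve. It also leaves out the options in between, such as a label with a confidence grade. We study the following question:

$$\textbf{How many values must an aggregated label take to be as useful as the }K\textbf{ labels it replaces?}$$

We measure usefulness by minimax sample size. The *price* of $D$-valued aggregation is the factor by which this sample size increases under the best rule. Our contributions are as follows.

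- We determine the worst-case price for every $K$ and $D\ge M$ (Theorems 3.5, 4.1 and 4.2). Up to constants depending on $M$, it is $\max\{1,D^\star/D\}$, where $D^\star$ is given in Table 1. The lower bounds hold even for rules that adapt to the features and to earlier outputs. The upper bounds use one fixed rule and an unbiased corrected loss.
- We identify the source of the price for a shared matrix. It comes from vote histograms in which some label receives only a few votes (Lemmas 3.3 and 3.4). If the nonzero entries of the matrix are bounded below, the price is bounded uniformly in $K$, however ill-conditioned the matrix is (Theorem 3.6).

| | $M=2$ | $M\ge3$ | Size of the full record |
|---|---|---|---|
| Shared matrix | $1$ | $K^{M/2-1}$ | $\Theta(K^{M-1})$ histograms |
| Annotator-specific matrices | $K$ | $M^K$ | $M^K$ vote vectors |

*Table 1: The order $D^\star$ of the number of values needed for a constant worst-case price.*

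### 1.1 Related Works

**Label separation and label aggregation.** Sheng et al. [2] compared the two treatments empirically, and Wei et al. [1] compared them through upper bounds. Cheng, Asi and Duchi [3] showed that majority vote loses a factor of order $\sqrt K$ in a binary logistic model, where the vote probabilities vary with the instance. We work with class-conditional noise [4] and optimize over all rules. Our learner uses unbiased loss correction, due to Natarajan et al. [5] and extended in [6, 7].

**Quantizing a statistical experiment.** The closest results concern general channels. Bhatt et al. [8] showed that a binary-input channel with small mutual information $\beta$ needs $\Theta(\log(1/\beta))$ output values, in the worst case, to retain a constant fraction of it. Their results for larger input alphabets concern total mutual information, which does not control the hardest distinction between classes. Pensia, Jog and Loh [9] showed that quantizing two distributions on $k$ points to $D$ values reduces their squared Hellinger distance $h^2$ by a factor $O(\max\{1,\min\{k,\log(4/h^2)\}/D\})$.

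We take from [8, 9] the idea of counting the scales on which information lies, for both upper and lower bounds. In the worst case over transition matrices, their bounds give only the last column of Table 1. Our task is to find how many scales independent votes can produce.

Barnes, Han and Özgür [10] bound the trace of the Fisher information after quantization. Hayashi and Tan [11] show that an approximately sufficient statistic for the whole multinomial family needs $K^{(M-1)/2+o(1)}$ values. Their criterion is an additive error over the family. Ours is a multiplicative error for $M$ arbitrary members of it.

**Tools.** We use barycentric spanners [12], the classical recurrence for power sums [13], and a moment bound of Agrawal [14]. Lemma 3.4 is related in spirit to comparisons of $\chi^2$ and total variation for Gaussian mixtures [15].

## 2 Formulation

Let $(X,Y)$ have an arbitrary distribution on $\mathcal X\times[M]$, where $M\ge2$. Given $(X,Y)$, the $K$ annotators vote independently, and the $k$-th vote is drawn from row $Y$ of a known $M\times M$ transition matrix $T_k$. The matrix is *shared* if $T_1=\dots=T_K=T$, as in [1].

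Fix a class $\mathcal F$ of classifiers $\mathcal X\to[M]$ that is closed under permuting the labels and has Natarajan dimension $1\le d<\infty$. Multiclass linear classifiers are an example. We make the usual measurability assumptions. Fix $0<\varepsilon\le 1/(64M^{3/2})$. A learner, possibly improper, *succeeds* if its output $\hat f$ satisfies

$$\mathbb E\,\mathbb P(\hat f(X)\ne Y)-\inf_{f\in\mathcal F}\mathbb P(f(X)\ne Y)\le\varepsilon$$

for every distribution of $(X,Y)$. Throughout, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $M$.

### 2.1 Label Separation

A *channel* is a stochastic matrix $W$ whose rows $W_1,\dots,W_M$ are distributions on a finite set $\mathcal Z$. Let $N^\circ(W)$ be the smallest number of independent examples $(X,Z)$, with $Z\sim W_Y$ given $(X,Y)$, from which some learner succeeds.

For annotator-specific matrices, $Z\in[M]^K$ is the vector of votes. For a shared matrix, the order of the votes is uniformly random given their histogram, so we take $Z$ to be the histogram. Separation here means that the learner sees $Z$ and may use it in any way.

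### 2.2 Label Aggregation

A *$D$-valued rule* is a stochastic matrix $A$ from $\mathcal Z$ to $[D]$. It turns the channel $W$ into $WA$. For $D=M$, this includes majority vote and maximum a posteriori aggregation, and $WA$ is the matrix called $T^\bullet$ in [1].

We allow the rule applied to an example to depend on all the features, on the earlier aggregated labels, and on a random seed known to the learner. Let $N_D^\bullet(W)$ be the smallest sample size at which some such scheme, followed by some learner, succeeds.

**Definition 2.1 (Price of aggregation).** When $N^\circ(W)<\infty$, let
$$\operatorname{Price}_D(W)=N_D^\bullet(W)/N^\circ(W).$$

The price is at least one, since a learner who sees $Z$ can simulate any rule. All suprema below range over channels with $N^\circ(W)<\infty$.

### 2.3 Sample Size and Fisher Information

Let $Q=\frac1M\sum_yW_y$, and ignore outcomes with $Q(z)=0$. For a direction $c$ in $H=\{c\in\mathbb R^M:\sum_yc_y=0\}$, define

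$$\nu_c=\sum_yc_yW_y,\qquad s_c=\frac{\nu_c}{Q},\qquad I_W(c)=\mathbb E_Q[s_c^2],\qquad \lambda(W)=\min_{c\in H,\ \|c\|_2=1}I_W(c).$$

Thus $s_c$ is the score, and $I_W(c)$ the Fisher information, for moving the class proportions in direction $c$. We say that a set $E\subseteq\mathcal Z$ *carries* information $\mathbb E_Q[s_c^2\mathbf 1_E]$. Standard arguments connect these quantities to learning.

**Lemma 2.2 (Sample size).**

(a) $N^\circ(W)\asymp d/(\lambda(W)\varepsilon^2)$.

(b) If a unit vector $c\in H$ satisfies $I_{WA}(c)\le J$ for every $D$-valued rule $A$, then $N_D^\bullet(W)\gtrsim d/(J\varepsilon^2)$.

## 3 Price Analyses with a Shared Transition Matrix

### 3.1 Levels of the Score

Outcomes with comparable scores can be merged at little cost. We therefore count the magnitudes that the score takes.

**Definition 3.1 (Levels).** A *level* of $c$ is a set $\{z:2^i<s_c(z)\le2^{i+1}\}$ or $\{z:2^i<-s_c(z)\le2^{i+1}\}$, where $i\in\mathbb Z$. Let $L(W)$ be the smallest positive integer $L$ such that, for every $c\in H$, some $L$ levels of $c$ together carry at least $I_W(c)/2$.

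The levels depend on $c$, but one rule can serve all directions at once.

**Lemma 3.2 (Aggregation by levels).** For every channel with $\lambda(W)>0$ and every $D\ge M$, there is a $D$-valued rule $A$ such that
$$I_{WA}(c)\gtrsim\min\{1,D/L(W)\}\,I_W(c)\qquad\text{for all }c\in H.$$

Applying Lemma 2.2(a) to $W$ and $WA$ gives

$$\operatorname{Price}_D(W)\lesssim\max\{1,L(W)/D\}.\tag{1}$$

### 3.2 Where the Information Lies

For the rest of this section, $W$ is the histogram channel of a shared matrix $T$. The first lemma confines most of the information to a bounded number of balls of radius $O(\sqrt K)$. Their centers may be far from the typical histogram of every class.

**Lemma 3.3 (Localization).** For every $c\in H$ with $I_W(c)>0$, there is a set $\mathcal C$ of at most $M2^M$ histograms such that

$$\sum_n Q(n)s_c(n)^2\exp\left(\frac{\operatorname{dist}(n,\mathcal C)^2}{8K}\right)\le M^32^M I_W(c),$$

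where the distance is Euclidean.

These balls contain $O(K^{(M-1)/2})$ histograms. The next lemma saves another factor of $\sqrt K$. Call a histogram *regular* if each of its counts is either zero or at least $256M^3$.

**Lemma 3.4 (Fourth moment).** For every $T$, $K$ and $c\in H$,
$$\mathbb E_Q\big[s_c^4\,\mathbf 1_{\rm regular}\big]\lesssim\big(\mathbb E_Q|s_c|\big)^4.$$
If every nonzero entry of $T$ is at least $\tau$, then also $\mathbb E_Q[s_c^4]\lesssim\tau^{-C}(\mathbb E_Q|s_c|)^4$.

Regular histograms therefore contribute only $O(1)$ important levels. An irregular histogram has one bounded count, so only $O(K^{(M-2)/2})$ of them lie in the balls. This count is sharp.

**Theorem 3.5.** For all $M\ge2$, $K\ge1$ and $D\ge M$,

$$\sup_T\operatorname{Price}_D(W)\asymp\max\left\{1,\frac{K^{M/2-1}}{D}\right\}.$$

The lower bound holds even among invertible matrices in which each diagonal entry is strictly the largest in its row.

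**Example with three classes.** For small $\delta>0$, take

$$T=\begin{bmatrix}1/2&1/2&0\\(1-\delta)/2&(1-\delta)/2&\delta\\1/3&1/6&1/2\end{bmatrix}.\tag{2}$$

The evidence that distinguishes class 2 from class 1 is a stray vote for label 3. Such a vote may also come from class 3, and the other $K-1$ votes indicate how plausible that is. As $\delta\to0$, changing one of those votes from label 1 to label 2 doubles the score. The information is spread over about $\sqrt K$ values of the count of label 2, and hence over about $\sqrt K$ levels. One output value can retain only $O(1)$ levels' worth of it.

The small entry in (2) is essential.

**Theorem 3.6.** If every nonzero entry of $T$ is at least $\tau$ and $N^\circ(W)<\infty$, then for all $D\ge M$,
$$\operatorname{Price}_D(W)\lesssim\max\{1,\log(2/\tau)/D\}.$$

This bound depends neither on $K$ nor on how close the rows of $T$ are to one another.

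## 4 Price Analyses with Annotator-Specific Matrices

### 4.1 Binary Classification

With different matrices, it matters who cast each vote. For two classes, the $2^K$ vote vectors can still be compressed to $O(K)$ values.

**Theorem 4.1.** For $M=2$, $K\ge1$ and $D\ge2$,
$$\sup_{T_1,\dots,T_K}\operatorname{Price}_D(W)\asymp\max\{1,K/D\}.$$

The rule reads the votes in order, stops when the log-likelihood ratio crosses a threshold, and applies Lemma 3.2 to what it has read.

### 4.2 Multi-Class Classification

With a third class, the vote vectors may be incompressible.

**Theorem 4.2.** For $M\ge3$, $K\ge1$ and $D\ge M$,
$$\sup_{T_1,\dots,T_K}\operatorname{Price}_D(W)\asymp\max\{1,M^K/D\}.$$

In the worst case, saving $b$ bits on the full record multiplies the sample size by order $2^b$. The lower bounds in both theorems hold with every $T_k$ invertible.

### 4.3 Analysis of the Theoretical Conditions

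**Worst-case matrices.** By Theorem 3.6, a shared matrix for which one label has price of order $K^{M/2-1}$ must, for $M\ge3$ and large $K$, have a nonzero entry of size $\exp(-\Omega(K^{M/2-1}))$. Our lower bounds concern guarantees that are uniform over matrices, and do not predict a large loss on typical datasets. We have not optimized the dependence on $M$.

**Comparison with loss averaging.** The separation method of [1] averages the loss over the $K$ labels. Its bounds credit these labels with a richness factor of order $K/\log^2K$. The best use of separate labels can gain much more. For (2), with $K$ large and then $\delta$ small, Appendix B.7 gives $\lambda(W)\gtrsim K2^K\delta^2$, while a single vote has $\lambda(T)\lesssim\delta^2$. Our price is measured against this optimal use.

**What a rule may do.** The optimal rule depends on the known matrices, and its output need not be a guess of the true class. A rule may not inspect the raw votes of other examples. Without some such restriction, it could train the classifier itself and encode the result in the labels.

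## 5 Conclusions

We determined the worst-case trade-off between the size of an aggregated label and the number of examples needed for learning. For two classes and a shared matrix, one well-chosen label is always within a constant factor of all $K$. Beyond this case, the required number of values is $K^{M/2-1}$, $K$ or $M^K$, depending on the annotator model. The optimal dependence on $M$, and on $\tau$ in Theorem 3.6, is not determined here.

## References

[1] J. Wei, Z. Zhu, T. Luo, E. Amid, A. Kumar, Y. Liu. To aggregate or not? Learning with separate noisy labels. arXiv:2206.07181.

[2] V. Sheng, F. Provost, P. Ipeirotis. Get another label? Improving data quality and data mining using multiple, noisy labelers. KDD, 2008.

[3] C. Cheng, H. Asi, J. Duchi. How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041.

[4] A. P. Dawid, A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

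[5] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS, 2013.

[6] G. Patrini, A. Rozza, A. Menon, R. Nock, L. Qu. Making deep neural networks robust to label noise: a loss correction approach. CVPR, 2017.

[7] B. van Rooyen, R. Williamson. Learning in the presence of corruption. arXiv:1504.00091.

[8] A. Bhatt, B. Nazer, O. Ordentlich, Y. Polyanskiy. Information-distilling quantizers. arXiv:1812.03031.

[9] A. Pensia, V. Jog, P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765.

[10] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890.

[11] M. Hayashi, V. Y. F. Tan. Minimum rates of approximate sufficient statistics. arXiv:1612.02542.

[12] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

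[13] P. Turán. *On a New Method of Analysis and Its Applications.* Wiley, 1984.

[14] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.

[15] J. Jung, C. Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.

[16] S. Ben-David, N. Cesa-Bianchi, D. Haussler, P. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *J. Comput. Syst. Sci.*, 1995.

[17] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

## A Proof Sketch of the Core Theorem

The difficulty in the upper bound of Theorem 3.5 is that $\nu_c$ is a signed sum of multinomial laws, whose terms may cancel almost completely. Both main lemmas handle this using the fact that there are only $M$ terms.

**Step 1: Use rank to control midpoints.** After removing multinomial coefficients, the values of $\nu_c$ at pairwise midpoints form a matrix of rank at most $M$. Among any $M+1$ histograms of the same parity, some pair therefore has a midpoint with little cancellation.

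**Step 2: Localize.** The multinomial coefficient is strongly log-concave. If the two histograms of such a pair are far apart, their midpoint carries much more information than the weaker of them. This gives Lemma 3.3.

**Step 3: Use a recurrence on regular histograms.** Split a histogram into $16M$ equal blocks and a remainder. A linear recurrence expresses its signed mass through those of at most $M$ blocks, and these are controlled by $\|\nu_c\|_1$. This gives Lemma 3.4.

**Step 4: Count.** The irregular histograms near the centers vary in only $M-2$ directions. For the lower bound, we give a different level to every histogram with exactly one vote for label 3.

## B Full Proofs

### B.1 Proof of Lemma 2.2

**Upper bound in (a).** Suppose $\lambda=\lambda(W)>0$. Let $\mathcal I$ be the symmetric operator on $H$ with $\langle c,\mathcal Ic\rangle=I_W(c)$. For $a\in[M]$, put $v_a=e_a-\mathbf 1/M$ and $g_a=s_{\mathcal I^{-1}v_a}$. Then

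$$\mathbb E_Qg_a=0,\qquad \mathbb E_Qg_a^2\le1/\lambda,\qquad \mathbb E_Q[g_as_c]=c_a.$$

Taking $c=v_y$, for which $s_c=W_y/Q-1$, and using $W_y\le MQ$, we get

$$\mathbb E[g_a(Z)\mid Y=y]=\mathbf 1\{y=a\}-1/M,\qquad\mathbb E[g_a(Z)^2\mid Y=y]\le M/\lambda.$$

Let the learner maximize over $\mathcal F$ the empirical mean of $g_{f(X)}(Z)$, whose expectation is $\mathbb P(f(X)=Y)-1/M$.

For each $a$, the sets $\{x:f(x)=a\}$ have VC dimension at most the graph dimension of $\mathcal F$, which is $O(d\log M)$ [16]. For a family of sets $E$ of VC dimension $v\ge1$ and a fixed function $g$, the expected uniform deviation of the empirical means of $g\mathbf 1_E$ is $O(\sqrt{v\,\mathbb Eg^2/N})$ [17, Theorems 2.6.4 and 2.14.1]. Summing over $a$ bounds the expected excess risk by $C\sqrt{d/(\lambda N)}$. Cauchy–Schwarz gives $\lambda\le M$, so rounding $N$ up costs only a constant factor.

**Part (b).** Choose $a,b$ with $c_a-c_b\ge1/\sqrt M$. In a Natarajan-shattered set of size $d$, some $d'\ge d/M^2$ points have the same pair of witness labels. Since $\mathcal F$ is closed under permutations, it realizes every $\{a,b\}$-labeling of these points $x_1,\dots,x_{d'}$.

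Let $\pi=\mathbf 1/(2M)+(e_a+e_b)/4$ and $t=8\sqrt M\varepsilon\le1/(8M)$. For $\theta\in\{\pm1\}^{d'}$, let $X$ be uniform on these points, and let $Y\sim\pi+t\theta_ic$ given $X=x_i$. The Bayes label at $x_i$ is $a$ or $b$ according to $\theta_i$, and any other prediction has conditional excess risk at least $t/\sqrt M$.

Every entry of $\pi\pm tc$ is at least $1/(4M)$. Bounding KL divergence by $\chi^2$ divergence gives, for every rule $A$,

$$\mathrm{KL}\big((\pi+tc)WA\,\|\,(\pi-tc)WA\big)\le16t^2J.$$

Condition on the features and the seed, and apply the chain rule. The laws of the learner's data under two values of $\theta$ that differ in one coordinate have divergence at most $16Nt^2J/d'$. If this is at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. Averaged over $\theta$, the learner then misses each Bayes label with probability at least $1/4$, and its excess risk is at least $t/(4\sqrt M)=2\varepsilon$. Success therefore requires $N>d'/(32t^2J)$, and is impossible if $J=0$.

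**Lower bound in (a).** By Cauchy–Schwarz, $I_{WA}\le I_W$ for every $A$. Apply (b) with $D=|\mathcal Z|$ and a direction attaining $\lambda(W)$. ∎

### B.2 Proof of Lemma 3.2

Let $D'=\lfloor(D-1)/(M-1)\rfloor$, so that $D'\ge1$ and $D'\gtrsim D$. Let $\mathcal G$ be the compact set of functions $g$ with $\mathbb E_Qg^2\le1$ that take at most $D'$ distinct nonzero values. Each defines a linear functional $\phi_g(c)=\mathbb E_Q[gs_c]$ on $H$.

Fix $c\ne0$ and take its $D'$ most informative nonempty levels $E_i$, or all of them if there are fewer. On each, $\nu_c(E_i)^2/Q(E_i)\ge\frac14\mathbb E_Q[s_c^2\mathbf 1_{E_i}]$. Let $g$ be proportional to $\nu_c(E_i)/Q(E_i)$ on each $E_i$ and zero elsewhere, with unit norm. Then

$$\phi_g(c)^2=\sum_i\frac{\nu_c(E_i)^2}{Q(E_i)}\ge\alpha I_W(c),\qquad\alpha=\tfrac18\min\{1,D'/L(W)\}.$$

In particular, these functionals span the dual of $H$. Choose $g_1,\dots,g_{M-1}\in\mathcal G$ to maximize $|\det(\phi_{g_1},\dots,\phi_{g_{M-1}})|$. By Cramer's rule, every $\phi_g$ is a combination of the $\phi_{g_i}$ with coefficients in $[-1,1]$. Hence

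$$\sum_i\phi_{g_i}(c)^2\ge\frac{\alpha I_W(c)}{M-1}\qquad\text{for every }c\in H.$$

The rule draws $i$ uniformly from $[M-1]$. It outputs $(i,g_i(z))$ if $g_i(z)\ne0$, and a single default symbol otherwise. It uses at most $(M-1)D'+1\le D$ values. By Cauchy–Schwarz,

$$I_{WA}(c)\ge\frac1{M-1}\sum_i\sum_{v\ne0}\frac{\nu_c(g_i=v)^2}{Q(g_i=v)}\ge\frac1{M-1}\sum_i\phi_{g_i}(c)^2\ge\frac{\alpha I_W(c)}{(M-1)^2}.\qquad∎$$

### B.3 Proof of Lemma 3.3

Let $p_1,\dots,p_M$ be the rows of $T$. For a vector $n$ of nonnegative integers, write $|n|=\sum_jn_j$ and $p^n=\prod_jp_j^{n_j}$, with $0^0=1$. Put

$$B(n)=\frac{|n|!}{\prod_jn_j!},\qquad F(n)=\sum_yc_yp_y^n,\qquad G(n)=\frac1M\sum_yp_y^n.$$

For $|n|=K$, we have $\nu_c=BF$, $Q=BG$ and $s_c=F/G$. The information at $n$ is $w(n)=B(n)F(n)^2/G(n)$.

Let $n,n'$ be histograms with $n\equiv n'\pmod 2$ and $F(n)F(n')\ne0$. Their midpoint $\bar n$ is a histogram. Call them *linked* if

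$$|F(\bar n)|\ge\frac1M\sqrt{|F(n)F(n')|}.$$

**Step 1: Any $M+1$ such histograms of the same parity include a linked pair.** The matrix with entries

$$F\left(\frac{n+n'}2\right)=\sum_yc_y\,p_y^{n/2}\,p_y^{n'/2}$$

has rank at most $M$. Divide each entry by $\sqrt{|F(n)F(n')|}$, which preserves the rank. The diagonal entries become $\pm1$. If no pair were linked, the $M$ other entries in each row would have absolute value below $1/M$. The matrix would be strictly diagonally dominant, and so would have rank $M+1$.

**Step 2: The midpoint of a linked pair is informative.** Cauchy–Schwarz gives $G(\bar n)\le\sqrt{G(n)G(n')}$. For integers $0\le t\le a$ with $a+t\le K$,

$$\frac{(a+t)!\,(a-t)!}{(a!)^2}=\prod_{i=1}^t\left(1-\frac t{a+i}\right)^{-1}\ge e^{t^2/K}.$$

Applying this in each coordinate gives $B(\bar n)\ge\sqrt{B(n)B(n')}\,e^{\|n-n'\|^2/(8K)}$. A linked pair therefore satisfies

$$w(\bar n)\ge M^{-2}\sqrt{w(n)w(n')}\;e^{\|n-n'\|^2/(8K)}.\tag{3}$$

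**Step 3: Choose the centers.** In each parity class, list the histograms with $w>0$ in nonincreasing order of $w$. Declare one a center if it is linked to no earlier center. By Step 1, there are at most $M$ centers per class, and at most $M2^M$ in total.

Every $n$ with $w(n)>0$ is linked to a center $z$, possibly itself, with $w(z)\ge w(n)$. By (3),

$$w(n)\,e^{\|n-z\|^2/(8K)}\le M^2\,w\big((n+z)/2\big).$$

For a fixed $z$, the map $n\mapsto(n+z)/2$ is injective. Summing over the histograms assigned to $z$ thus gives at most $M^2I_W(c)$. Summing over the centers completes the proof. ∎

### B.4 Proof of Lemma 3.4

Keep the notation of B.3. We may assume $\nu_c\ne0$, and scale $c$ so that $\|\nu_c\|_1=\mathbb E_Q|s_c|=1$. For $m\ne0$, let $\Phi(m)$ be the maximum of $p^m$ over probability vectors $p$, attained at $p=m/|m|$. For a histogram with $Q(n)>0$, put

$$u(n)=\max_y\frac{p_y^n}{\Phi(n)}=\max_y e^{-K\,\mathrm{KL}(n/K\,\|\,p_y)}\in(0,1].$$

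Agrawal [14, Theorem I.3] proves that a multinomial histogram $n$ with $K$ trials and probability vector $p$ on $[M]$ satisfies $\mathbb E\,e^{tK\,\mathrm{KL}(n/K\|p)}\le(1-t)^{-(M-1)}$ for $0\le t<1$. Consequently $\mathbb E_Q[u^{-1/2}]\le2^{M-1}$. It suffices to prove

$$|s_c(n)|\lesssim u(n)^{-1/8}\ \text{ for regular }n,\qquad|s_c(n)|\lesssim\tau^{-C}u(n)^{-1/8}\ \text{ for irregular }n.\tag{4}$$

Let $R=16M$, so that the regularity threshold is $MR^2$. If $K<4MR$, no histogram is regular, and $|s_c(n)|\le1/Q(n)\le M\tau^{-K}$ proves (4). Assume from now on that $K\ge4MR$.

**Step 1: Bound the lower moments.** We claim that

$$|F(m)|\lesssim\Phi(m)\qquad\text{whenever }1\le k:=|m|\le K/2.\tag{5}$$

The first $k$ votes have histogram $m$ with probability $B(m)p_y^m$ under class $y$. Given the full histogram $n$, this event has a probability that does not depend on $y$, namely

$$\frac{\prod_j\binom{n_j}{m_j}}{\binom Kk}=\frac{\prod_j\operatorname{Bin}(m_j;n_j,t)}{\operatorname{Bin}(k;K,t)},\qquad t=k/K,\tag{6}$$

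where $\operatorname{Bin}$ is the binomial mass function. Since $\|\nu_c\|_1=1$, the quantity $B(m)|F(m)|$ is at most the maximum of (6) over $n$.

By Stirling's formula, $\operatorname{Bin}(k;K,k/K)\gtrsim k^{-1/2}$. Also, $\operatorname{Bin}(i;\ell,t)\lesssim(1+i)^{-1/2}$ for all $\ell$ when $t\le1/2$. This is trivial for $i=0$ or $\ell<i$. For $i\ge1$ and $\ell\ge3i/2$, bound it by $\operatorname{Bin}(i;\ell,i/\ell)$ and use Stirling's formula. For $i\le\ell<3i/2$, Hoeffding's inequality bounds it by $e^{-i/18}$. Thus

$$B(m)|F(m)|\lesssim\sqrt{\frac k{\prod_j(1+m_j)}}\asymp B(m)\Phi(m),$$

where the last step is again Stirling's formula. This proves (5).

**Step 2: Apply the recurrence.** Fix $n$ with $Q(n)>0$ and write $n=Rm+r$, where $0\le r_j<R$. Then $|r|<MR$ and $m\ne0$. Define $h_y=p_y^m/\Phi(m)$ if $p_y^n>0$, and $h_y=0$ otherwise. Let $\eta=\max_yh_y\in(0,1]$.

For $k\ge1$, the vector $km+r$ has the same support as $n$, so

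$$S_k:=\frac{F(km+r)}{\Phi(m)^k}=\sum_yc_yp_y^r\,h_y^k.$$

For $k>M$, these sums obey the linear recurrence with characteristic polynomial $\prod_y(x-h_y)$. Hence

$$|S_k|\le\sum_{i=1}^M\binom Mi\eta^i|S_{k-i}|.$$

Induction on the numbers $|S_k|/\eta^{k-M}$ gives $|S_R|\lesssim\eta^{R-M}\max_{1\le k\le M}|S_k|$. For $k\le M$, we have $|km+r|\le MK/R+MR\le K/2$, so (5) applies. We obtain

$$|F(n)|\lesssim\Phi(m)^R\,\eta^{R-M}\max_{1\le k\le M}\frac{\Phi(km+r)}{\Phi(m)^k}.\tag{7}$$

Write $\mu=m/|m|$ in the remaining steps.

**Step 3: Regular histograms.** On the support $U$ of $n$, we have $m_j\ge MR>r_j$. For $k\ge1$, the vector $q=(km+r)/|km+r|$ therefore satisfies $q\le2\mu$. It follows that

$$\Phi(m)^k\mu^r\le\Phi(km+r)=q^{km}q^r\le2^{MR}\Phi(m)^k\mu^r.$$

In particular, $\Phi(n)\asymp\Phi(m)^R\mu^r$, and (7) becomes $|F(n)|\lesssim\Phi(n)\eta^{R-M}$.

Take $y$ with $h_y=\eta$, and put $x_j=p_{yj}/\mu_j$ for $j\in U$. We have $\sum_{j\in U}m_jx_j\le|m|$, and $xe^{1-x}\le1$ for $x\ge0$. Thus, for each $i\in U$,

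$$\eta=\prod_{j\in U}x_j^{m_j}\le\prod_{j\in U}(x_je^{1-x_j})^{m_j}\le(ex_i)^{m_i}.$$

So $x_i\ge\eta^{1/m_i}/e$. Since $\sum_{i\in U}r_i/m_i\le1$, we get $x^r\gtrsim\eta$ and $u(n)\gtrsim\eta^Rx^r\gtrsim\eta^{R+1}$. Finally, $G(n)\ge\Phi(n)u(n)/M$, so

$$|s_c(n)|\lesssim\frac{\eta^{R-M}}{u(n)}\lesssim u(n)^{-(M+1)/(R+1)}\le u(n)^{-1/8}.$$

**Step 4: Irregular histograms.** The maximum in (7) is at most one, and $G(n)\ge\Phi(m)^R\eta^R\tau^{MR}/M$. Hence

$$|s_c(n)|\lesssim\tau^{-MR}\eta^{-M}.\tag{8}$$

We bound $u(n)$ in two ways. First, evaluating $q^n$ at $q=(1-1/K)\mu+\mathbf 1/(KM)$ gives $\Phi(n)\gtrsim\Phi(m)^RK^{-MR}$. Therefore $u(n)\lesssim\eta^RK^{MR}$.

Second, choose $j$ with $1\le n_j<MR^2$. Every row with $p_y^n>0$ has $p_{yj}\ge\tau$. Halving its $j$-th entry and renormalizing shows that

$$\Phi(n)\ge p_y^n\,2^{-n_j}(1-p_{yj}/2)^{-K}.$$

Therefore $u(n)\lesssim e^{-K\tau/2}\lesssim(K\tau)^{-MR}$.

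Multiplying the two bounds gives $\eta^R\gtrsim\tau^{MR}u(n)^2$. Since $2M/R=1/8$, substituting into (8) proves (4). ∎

### B.5 Proof of the Upper Bounds in Theorems 3.5 and 3.6

Scale $c$ so that $I_W(c)=1$, which implies $\mathbb E_Q|s_c|\le1$. For sufficiently large constants $C_1,C_2$, discard the following sets.

- The histograms with $|s_c|\le1/4$ carry at most $1/16$.
- The regular histograms with $|s_c|>C_1$ carry at most $1/8$, by Lemma 3.4.
- The histograms farther than $C_2\sqrt K$ from $\mathcal C$ carry at most $1/4$, by Lemma 3.3.

What remains carries more than $1/2$. Its regular histograms lie in $O(1)$ levels. A remaining irregular histogram is determined by a center, a coordinate with count below $256M^3$, that count, and $M-2$ further counts. Each further count has $O(\sqrt K)$ possible values. Hence $L(W)\lesssim K^{M/2-1}$, and (1) gives the upper bound in Theorem 3.5.

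Under the hypothesis of Theorem 3.6, the second part of Lemma 3.4 shows that the histograms with $1/4<|s_c|\le C\tau^{-C}$ carry more than $1/2$. Thus $L(W)\lesssim\log(2/\tau)$, and (1) applies again. ∎

### B.6 Two Lemmas for the Lower Bounds

Our constructions are families $W^\delta$ in which only the second row depends on $\delta$, with

$$W_2^\delta=W_1+\delta\psi+O(\delta^2).$$

The rows $W_1,W_3,\dots,W_M$ are linearly independent. In the lower-bound proofs, $Q$ is the average row at $\delta=0$, and its support contains that of $W_2^\delta$. Put $\sigma=\psi/Q$ and

$$\Delta=\operatorname{dist}_{L^2(Q)}\big(\sigma,\operatorname{span}\{W_y/Q:y\ne2\}\big)^2,\qquad J_D=\max_A\sum_{i=1}^D\frac{(\mathbb E_Q[\sigma A_i])^2}{\mathbb E_QA_i}.$$

Here $A_i(z)$ is the probability that the rule outputs $i$, and $0/0=0$.

**Lemma B.1.** If $\Delta>0$ and $\delta>0$ is small enough, then every channel $W$ in some neighborhood of $W^\delta$ satisfies $\lambda(W)\gtrsim\delta^2\Delta$ and $\operatorname{Price}_D(W)\gtrsim\Delta/J_D$.

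*Proof.* Let $c^*=(e_2-e_1)/\sqrt2$. The average row of $W^\delta$ is $(1+o(1))Q$ uniformly. Also, $\sqrt{J_D}$ is a seminorm in $\sigma$ bounded by the $L^2(Q)$ norm, and $J_D>0$ because $\sigma\neq0$. Hence

$$\max_AI_{W^\delta A}(c^*)=(\tfrac12+o(1))\delta^2J_D.$$

Let the unit vector $c$ attain $\lambda(W^\delta)$, and write

$$\nu_c=c_2(W_2^\delta-W_1)+(c_1+c_2)W_1+\sum_{y\ge3}c_yW_y.$$

Since $\lambda(W^\delta)\le I_{W^\delta}(c^*)\to0$, we have $\nu_c\to0$. Linear independence forces $c_1+c_2\to0$ and $c_y\to0$ for $y\ge3$, so $c_2^2\to1/2$. The same decomposition now gives $\lambda(W^\delta)\ge(\frac12-o(1))\delta^2\Delta$.

The function $I_{WA}(c)$ is jointly continuous in $(W,A,c)$. This holds even where an output probability vanishes, because scores of unit vectors are bounded by $M$. By compactness, both estimates persist up to a factor of two near $W^\delta$. Lemma 2.2 completes the proof. ∎

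We may therefore replace each transition matrix $T_k$ by $(1-t)T_k+t\,\mathrm{Id}$ for sufficiently small $t>0$. This makes it invertible, since its determinant is a nonzero polynomial in $t$. It also turns a diagonal entry that is largest in its row into one that is strictly largest.

Next, suppose that a function $\rho$ satisfies $\mathbb E_Q[|\rho|\mathbf 1\{|\rho|>t\}]\le\beta/t$ for all $t>0$. Then $|\mathbb E_Q[\rho A_i]|\le t\,\mathbb E_QA_i+\beta/t$. Optimizing over $t$ gives

$$(\mathbb E_Q[\rho A_i])^2\le4\beta\,\mathbb E_QA_i.\tag{9}$$

**Lemma B.2.** Let $M\ge3$, and let $E$ be a set of at least two outcomes on which $W_y=0$ for all $y\notin\{2,3\}$. Suppose that $\sigma>0$ on $E$, and that its values at any two outcomes of $E$ differ by a factor of at least two. Put

$$w=Q\sigma^2,\qquad w_*=\max_Ew,\qquad I_{\rm in}=\sum_Ew,\qquad I_{\rm out}=\sum_{E^c}w.$$

Then $\Delta\ge(I_{\rm in}-w_*)/9$ and $J_D\le16Dw_*+2I_{\rm out}$.

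*Proof.* On $E$ we have $Q=W_3/M$, so every function in the span defining $\Delta$ is constant there. A constant $v$ can satisfy $|\sigma(z)-v|<\sigma(z)/3$ for at most one $z\in E$. This proves the bound on $\Delta$.

Summing a geometric series gives

$$\mathbb E_Q[\sigma\mathbf 1_E\mathbf 1\{\sigma>t\}]=\sum_{z\in E:\ \sigma(z)>t}\frac{w(z)}{\sigma(z)}\le\frac{2w_*}t.$$

Split $\sigma=\sigma\mathbf 1_E+\sigma\mathbf 1_{E^c}$ and use $(a+b)^2\le2a^2+2b^2$. Apply (9) to the first part and Cauchy–Schwarz to the second. ∎

### B.7 Proof of the Lower Bound in Theorem 3.5

The price is at least one, so we may assume that $M\ge3$ and that $K$ exceeds a constant depending on $M$.

Set $\omega_1=0$, $\omega_2=1$, and $\omega_j=K^{j-3}$ for $j\ge4$. Define probability vectors $a,b$ supported on $[M]\setminus\{3\}$ by

$$(a_1,a_2,a_4,\dots,a_M)\propto(1,1,2^{-\omega_4},\dots,2^{-\omega_M}),\qquad b_j\propto a_j2^{-\omega_j}.$$

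Let the rows of $T$ be

$$p_1=a,\qquad p_2=(1-\delta)a+\delta e_3,\qquad p_3=\tfrac12(b+e_3),\qquad p_y=e_y\quad(y\ge4).$$

For $M=3$, this is (2). For small $\delta$, each diagonal entry is largest in its row. The law $W_3$ has full support. Evaluating at $Ke_3$, then at $Ke_1$, then at each $Ke_y$ with $y\ge4$, shows that $W_1,W_3,\dots,W_M$ are linearly independent.

Let $E=\{n:n_3=1\}$. For $n=e_3+m\in E$,

$$\psi(n)=KB(m)a^m,\qquad Q(n)=\frac{K\,2^{-K}}MB(m)b^m,\qquad\sigma(n)=M2^K\frac{a^m}{b^m}\ \propto\ 2^{\sum_j\omega_jm_j}.$$

The integer $\sum_j\omega_jm_j$ has base-$K$ digits $m_2,m_4,\dots,m_M$. It therefore determines $m$, and Lemma B.2 applies.

Let $\kappa=\sum_{j\ne3}a_j^2/b_j\ge1$ and $q_j=a_j^2/(\kappa b_j)$. By construction, $q=(1,2,1,\dots,1)/M$ on the $M-1$ labels other than 3. Moreover,

$$w(e_3+m)=MK2^K\kappa^{K-1}\,B(m)q^m.$$

Thus $I_{\rm in}=MK2^K\kappa^{K-1}$, and $w/I_{\rm in}$ is a multinomial law on $E$ with $K-1$ trials and the fixed positive probability vector $q$. Stirling's formula gives

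$$w_*\lesssim K^{-(M-2)/2}I_{\rm in}.$$

Outside $E$, we have $\psi=-KW_1$. Since $Q\ge2W_1/M$,

$$I_{\rm out}\le MK^2/2\le K2^{-K}I_{\rm in}\lesssim K^{-(M-2)/2}I_{\rm in}.$$

For large $K$, Lemma B.2 gives $\Delta\gtrsim I_{\rm in}$ and $J_D\lesssim DK^{-(M-2)/2}I_{\rm in}$. Lemma B.1 and the perturbation following it complete the proof. ∎

### B.8 Proof of Theorem 4.1

**Upper bound.** Let $h^2=1-\sum_z\sqrt{W_1(z)W_2(z)}$. Then $0<h\le1$ and $2h^2\le\lambda(W)\le4h^2$. Define $h_k^2$ in the same way for $T_k$. Independence gives

$$h^2=1-\prod_k(1-h_k^2)\le\sum_kh_k^2.$$

Let $\Lambda_k$ be the log-likelihood ratio of the first $k$ votes. Stop at the first $k$ with $|\Lambda_k|>h$, or at $K$ if there is none. Let $W'$ be the channel that outputs the votes read, let $\Lambda$ be its log-likelihood ratio, and define $h'$ from $W'$ as above. Let $\alpha$ be the $Q$-probability that the threshold is never exceeded.

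For any sequence of $k$ votes, the geometric mean of its two class probabilities equals its $Q$-probability divided by $\cosh(\Lambda_k/2)$. Let $\Gamma_{k-1}$ be the sum of these geometric means over the sequences after which vote $k$ is read. Then $\Gamma_{k-1}\ge\alpha/2$. Reading vote $k$ multiplies their contribution by $1-h_k^2$, so

$$h'^2=\sum_kh_k^2\Gamma_{k-1}\ge\alpha h^2/2.$$

We also have $h'^2=\mathbb E_Q[1-1/\cosh(\Lambda/2)]\gtrsim(1-\alpha)h^2$. Together these bounds give $\lambda(W')\gtrsim h^2\gtrsim\lambda(W)$.

Every score of $W'$ is a multiple of $\tanh(\Lambda/2)$, whose second moment is $\gtrsim h^2$. For a small absolute constant $\gamma$, the outcomes with $|\Lambda|\le\gamma h$ thus carry at most half of the information. Those with $\gamma h<|\Lambda|\le2h$ occupy $O(1)$ levels, as do those with $\Lambda=\pm\infty$.

In every other case, $\Lambda$ has the same sign as its last increment and is within a factor of two of it. There are at most $2K$ possible increments. By the concavity of $\tanh$ on $[0,\infty)$, each accounts for $O(1)$ levels. Hence $L(W')\lesssim K$. Apply Lemma 3.2 to $W'$, followed by Lemma 2.2(a).

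**Lower bound.** Let annotator $k$ vote for label 2 with probability $q_k=4^{-k}$ under class 1, and $q_k+\delta2^{-k}$ under class 2. Let $\xi_k$ indicate this vote. In the notation of B.6, $Q=W_1$ and

$$\sigma=\sum_{k=1}^K\frac{2^k(\xi_k-q_k)}{1-q_k},\qquad\Delta=\operatorname{Var}_Q(\sigma)\ge K.$$

Let $k_*$ be the largest $k$ with $\xi_k=1$, or zero if there is none. Then $|\sigma|\le2^{k_*+1}$ and $Q(k_*=k)\le4^{-k}$. Therefore

$$\mathbb E_Q[|\sigma|\mathbf 1\{|\sigma|>t\}]\le\sum_{k\ge0:\ 2^{k+1}>t}2^{1-k}\le8/t.$$

By (9), $J_D\le32D$. Lemma B.1 gives a price $\gtrsim K/D$. ∎

### B.9 Proof of Theorem 4.2

There are $M^K$ outcomes, so $L(W)\le M^K$ and (1) gives the upper bound.

For the lower bound, we may assume $K\ge2$. Let row 2 of $T_1$ be $(1-\delta)e_1+\delta e_3$, and let every other row $y$ be $e_y$. For $k\ge2$, define probability vectors on $[M]$ by

$$a_j^{(k)}\propto2^{-(j-1)M^{k-2}},\qquad b_j^{(k)}=\frac{(a_j^{(k)})^2}{\|a^{(k)}\|_2^2}.$$

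Let rows 1 and 2 of $T_k$ be $a^{(k)}$, row 3 be $b^{(k)}$, and each row $y\ge4$ be $e_y$. The laws $W_1,W_3,\dots,W_M$ have disjoint supports, and the support of $W_2^\delta$ lies in the union of the first two.

On $E=\{z:z_1=3\}$,

$$\sigma(z)=M\prod_{k\ge2}\frac{\|a^{(k)}\|_2^2}{a^{(k)}_{z_k}}\ \propto\ 2^{\sum_{k\ge2}(z_k-1)M^{k-2}},\qquad w(z)=M\prod_{k\ge2}\|a^{(k)}\|_2^2.$$

The exponents are distinct integers, so Lemma B.2 applies. Since $w$ is constant on $E$, we have $I_{\rm in}=M^{K-1}w_*$. Also, $a_1^{(k)}\ge1-2^{-(k-1)}$, which gives

$$w_*\ge M\prod_{i\ge1}(1-2^{-i})^2\ge M/16.$$

Outside $E$, we have $\psi=-W_1$, so $I_{\rm out}=M/2\le8w_*$. Lemmas B.1 and B.2 now give

$$\operatorname{Price}_D\gtrsim\frac{M^{K-1}-1}{D+1}\gtrsim\frac{M^K}D.\qquad∎$$
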